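# One Switch Suffices: The Phase Diagram of Diffusion Trajectory Distillation for Arbitrary Gaussian Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao and Li model diffusion trajectory distillation on Gaussian data as the merging of linear operators. For scalar data of variance $\lambda$, they prove that sequential BOOT is optimal when $\lambda\le1$ and that vanilla distillation is optimal when $\lambda$ is large. Intermediate and mixed variances are left to a search over merge plans. We determine the phase transition for every nondegenerate covariance. Up to explicit discretization errors, each merge plan is dominated at all variances simultaneously by a plan that merges the noisiest steps at once and then runs sequential BOOT. As the time grid is refined, the best switching level is unique, and the signs of two spectral sums decide whether it gives BOOT, vanilla distillation, or a strict hybrid. We also prove criteria for exact optimality on finite grids. For scalar data and the cosine schedule with $T\ge32$ steps and training time at most $T/5$, we find the exact optimum at every variance. There are four phases, and in one of them sequential consistency is optimal.

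## 1. Introduction

A diffusion model produces a sample through a long sequence of denoising steps. Trajectory distillation replaces this sequence by one learned map. The steps can be combined in many orders: all at once [2], in pairs [3], one at a time from the clean end [4], or one at a time from the noisy end [5]. When training time is finite, the order affects the result.

Gao and Li [1] made this question precise for Gaussian data. Their main result is a phase transition in dimension one: sequential BOOT is optimal for variance $\lambda\le1$, and vanilla distillation is optimal for $\lambda\gg1$. A covariance matrix can have eigenvalues on both sides of $1$, and then the two conclusions conflict. For this case they propose a Pareto dynamic program, without a bound on its running time or a description of its output.

In this work we show that the conflict is governed by a single parameter, the noise level at which one switches from vanilla distillation to BOOT. We keep the model and objective of [1]. Table 1 compares the results. There $T$ is the number of steps, $d$ the dimension, and $h$ the mesh of the schedule.

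**Table 1.** Optimal merge plans in the Gaussian regime.

| Aspect | Gao and Li [1] | This paper |
|---|---|---|
| Mixed variances | Pareto search | One switch suffices up to $O(h)$ and is found in $O(Td)$ operations |
| BOOT phase | All $\lambda_i\le1$ | Necessary and sufficient spectral condition as $h\to0$ |
| Vanilla phase | All $\lambda_i\gg1$ | Necessary and sufficient spectral condition as $h\to0$ |
| Intermediate scalar variance | Numerical observations | Exact optimum for the cosine schedule |

Our contributions are the following.

- **A universal family of merge plans.** Every plan is dominated, up to discretization error, by a single-switch plan that depends on neither the covariance nor the training time (Theorem 5.1).
- **A phase transition for arbitrary covariance.** We find the limiting optimal error, the shape of the optimal plans, and both phase boundaries (Theorem 5.2).
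- **Exact optimality with mixed variances.** We extend both optimality theorems of [1] to mixed spectra on finite grids (Theorem 5.3).
- **The full scalar phase diagram.** For the cosine schedule we close the gap between the two regimes of [1] (Theorem 6.1).

## 2. Related work

**Trajectory distillation.** Vanilla distillation is due to Luhman and Luhman [2], and progressive distillation to Salimans and Ho [3]. The sequential forms of consistency distillation [4] and BOOT [5] were introduced in [1]. Changing the distillation method along the noise axis has been tried empirically, with other objectives, by Liu et al. [9].

**Operator merging.** The closest work is [1]. We take from it the teacher formula, its interpretation as a projection, the merge rule, and the surrogate target. Identity (4) below appears in its comparison of three-step plans. The threshold $\lambda_+$ appears in the proof of its Theorem 5.1 as a sufficient condition. Its experiments suggest that vanilla distillation takes over near $\lambda=2$, and that optimal plans partly resemble sequential consistency near $\lambda=1$. Theorem 6.1 proves precise forms of both observations.

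**Other solvable models.** Gao, Li, Shi and Zhou [7] study approximation and stability of flow distillation for Gaussian mixtures, and choose time segments by balancing a stability bound. Hurault, Moreau and Peyré [8] express the discretization error of samplers through the covariance spectrum. These results concern errors other than those caused by merge order. We know of no result on optimal merge plans beyond [1].

## 3. Background

We recall the teacher in Section 3.1 and the merging problem in Section 3.2.

### 3.1. The Gaussian teacher

**Assumption 3.1 (Schedule and data).** The schedule is $\alpha_t=\cos\theta_t$, $\sigma_t=\sin\theta_t$, where $0=\theta_0<\dots<\theta_T=\pi/2$ and $T\ge3$. The data distribution is $\mathcal N(0,\Sigma)$, with eigenvalues $\lambda_1,\dots,\lambda_d>0$.

Put $h_t=\theta_t-\theta_{t-1}$ and $h=\max_th_t$. The *cosine schedule* has $h_t=\pi/(2T)$ for all $t$. All operators are diagonal in an eigenbasis of $\Sigma$, so we describe one coordinate, of variance $\lambda$. Write
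$$\mu=\lambda-1,\qquad y_t=\alpha_t^2,\qquad r_t=1+\mu y_t .$$
The DDIM step [6] with the optimal denoiser multiplies this coordinate by [1, Corollary 4.1]
$$a_t=\frac{\lambda\alpha_{t-1}\alpha_t+\sigma_{t-1}\sigma_t}{r_t}=\cos h_t+\frac{\mu\alpha_t\sigma_t}{r_t}\sin h_t>0. \tag{1}$$
We always have $a_T<1$. For $t<T$,
$$a_t-1=\frac{\kappa_t(\lambda-\nu_t)}{r_t},\qquad \kappa_t=\alpha_t(\alpha_{t-1}-\alpha_t),\qquad \nu_t=\frac{\tan\theta_t}{\tan(\theta_t-h_t/2)}>1. \tag{2}$$
Let $\lambda_+=\max_{t<T}\nu_t$. We call $(1,\lambda_+)$ the *transitional window*.

### 3.2. Merge plans and the Wasserstein objective

Fix the training time $s>0$ per merge, and set
$$\gamma_t=e^{-2sr_t},\qquad c_t=1-\gamma_t,\qquad f_t(x)=\gamma_t+c_tx .$$
We write $\gamma,c,f$ for $\gamma_T,c_T,f_T$. Note that $\gamma=e^{-2s}$ does not depend on $\lambda$.

A *merge* takes $m\ge2$ adjacent operators with values $x_1,\dots,x_m$, the last of which ends at step $j$. Gradient flow started at $x_m$, with target $x_1\cdots x_m$, replaces them by one operator of value [1, Proposition 4.3]
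$$x_m\,f_j(x_1\cdots x_{m-1}). \tag{3}$$
A *plan* $\Pi$ is a sequence of merges that turns $a_1,\dots,a_T$ into one operator, of value $V_\Pi(\lambda)$. The same plan is used in all coordinates.

Set $\tilde a_t=a_t$ if $\lambda\le1$, and $\tilde a_t=\max(a_t,1)$ if $\lambda>1$. The surrogate target and the squared $2$-Wasserstein objective of [1] are given by
$$\tau(\lambda)=\prod_{t=1}^T\tilde a_t,\qquad e_\Pi(\lambda)=|V_\Pi(\lambda)-\tau(\lambda)|,\qquad \mathcal L(\Pi)=\sum_{i=1}^de_\Pi(\lambda_i)^2 .$$
"Optimal" means minimizing $\mathcal L$ over all plans.

Vanilla distillation merges all steps at once. Sequential BOOT lets step $T$ absorb $T-1,T-2,\dots,1$ in turn. Sequential consistency merges step $1$ into step $2$, the result into step $3$, and so on.

## 4. Structure of merge plans in the Gaussian regime

Section 4.1 attaches a partition to each plan. Section 4.2 controls the teacher's discretization error. Section 4.3 proves the inequality on partitions that drives the main results.

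### 4.1. Batches

A *forest* on an interval $I$ of steps is a partition of $I$ into subintervals, with a plan on each. Its value is the product of the values of these plans. Write $A(I)=\prod_{t\in I}a_t$ and $\tilde A(I)=\prod_{t\in I}\tilde a_t$. We often use
$$f_j(xx')-f_j(x)f_j(x')=\gamma_jc_j(x-1)(x'-1). \tag{4}$$

In a plan on $[i,j]$, the merges ending at $j$ occur one after another. Each absorbs a forest on the next interval to the left. These intervals $I_1,\dots,I_n$ partition $[i,j-1]$, and we call them the *batches* of the plan. By (3), the plan has value
$$a_j\prod_{l=1}^nf_j(x_l), \tag{5}$$
where $x_l$ is the value of the forest on $I_l$. Every choice of batches and forests occurs. A plan is *flat* if its batches consist of unmerged teacher steps. For a plan on $[1,T]$, define
$$W_\Pi=a_T\prod_lf\bigl(\tilde A(I_l)\bigr).$$

**Lemma 4.1 (Flattening).** If $\lambda\le1$, then $\tau\le W_\Pi\le V_\Pi$. If $\lambda>1$, then $V_\Pi\le W_\Pi\le a_Tf(\tau)\le\tau$, and hence $e_\Pi\ge\gamma(\tau-1)$. If no eigenvalue lies in the transitional window, some optimal plan is flat.

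*Proof.* Since $f_j(x)$ lies between $1$ and $x$, induction shows that every forest on $I$ has value between $\prod_I\min(a_t,1)$ and $\prod_I\max(a_t,1)$.

For $\lambda\le1$, all $a_t<1$. Thus $f(x_l)\ge f(A(I_l))\ge A(I_l)$. For $\lambda>1$, we have $x_l\le\tilde A(I_l)$, and (4) gives $\prod_lf(\tilde A(I_l))\le f(\tau)$. Outside the window, $W_\Pi$ is the value of the flat plan with the same batches. ∎

### 4.2. Discretization error of the teacher

Put
$$u_t=\log\tilde a_t,\qquad \bar u_t=\tfrac12\log(r_{t-1}/r_t),\qquad \varepsilon(\lambda)=h\max(\lambda^{1/2},\lambda^{-1/2}).$$
Sums over an interval are written $u(I)$ and $\bar u(I)$. Let $\omega_t$ be the angle between $(\sqrt\lambda\alpha_{t-1},\sigma_{t-1})$ and $(\sqrt\lambda\alpha_t,\sigma_t)$. Then $a_t=e^{\bar u_t}\cos\omega_t$. With $\eta_t=-\log\cos\omega_t$, this gives
$$\bar u_t-\eta_t\le u_t\le\bar u_t. \tag{6}$$
Define $\beta(\lambda)=\frac\pi4h\sqrt\lambda$ in the transitional window and $\beta(\lambda)=0$ outside it.

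**Lemma 4.2 (Discretization bounds).**

(a) $Q:=\prod_t\cos\omega_t\ge1-\frac{\pi h}8(\lambda^{1/2}+\lambda^{-1/2})$.

(b) If $\varepsilon=\varepsilon(\lambda)\le1/6$, then
$$|\bar u_t|\le\varepsilon/2,\qquad \sum_t\eta_t\le0.81\varepsilon,\qquad |u_t|\le0.6\varepsilon,\qquad \sum_tu_t^2\le2\varepsilon .$$

(c) Every flat plan satisfies $0\le W_\Pi-V_\Pi\le\beta(\lambda)$.

*Proof.* Let $r(\theta)=1+\mu\cos^2\theta$. Then $\omega_t$ and $\bar u_t$ are the integrals over $[\theta_{t-1},\theta_t]$ of $\sqrt\lambda/r$ and $\mu\sin\theta\cos\theta/r$, respectively. Since $r\ge\min(1,\lambda)$ and $r\ge2\sqrt\lambda\sin\theta\cos\theta$, we get $\omega_t\le\varepsilon$ and $|\bar u_t|\le\varepsilon/2$.

On $[0,\pi/2]$ we have
$$\int\frac{d\theta}r=\frac\pi{2\sqrt\lambda},\qquad \int\frac{\lambda\,d\theta}{r^2}=\frac\pi4(\lambda^{1/2}+\lambda^{-1/2}),\qquad \mu^2\sin^2\theta\cos^2\theta=r(1+\lambda-r)-\lambda .$$
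The Cauchy–Schwarz inequality therefore gives
$$\sum_t\omega_t^2\le\frac{\pi h}4(\lambda^{1/2}+\lambda^{-1/2})\le\frac{\pi\varepsilon}2,\qquad \sum_t\bar u_t^2\le\frac{\pi h}4(\lambda^{1/2}+\lambda^{-1/2}-2)\le\frac{\pi\varepsilon}4 .$$
Part (a) follows from $Q\ge1-\frac12\sum\omega_t^2$. Part (b) follows from (6), because $\eta_t\le0.51\omega_t^2$ when $\omega_t\le1/6$, and $u_t^2\le2\bar u_t^2+2\eta_t^2$.

For (c), only $\lambda$ in the window needs an argument. Since $f(\rho x)\ge\rho f(x)$ for $\rho\le1$, we have $V_\Pi\ge W_\Pi\prod_t\min(a_t,1)$. By (1), this product is at least $\prod_t\cos h_t\ge1-\pi h/4$. Finally, $W_\Pi\le\tau\le\sqrt\lambda$ by (6). ∎

### 4.3. Concentrating the batches

Define $\phi(u)=\log f(e^u)-cu$. Then
$$\log W_\Pi=\log a_T+c\,u([1,T-1])+\sum_l\phi(u(I_l)), \tag{7}$$
and only the last sum depends on the plan. We have
$$\phi(0)=0,\qquad \phi'(u)=\frac{\gamma c(e^u-1)}{\gamma+ce^u},\qquad 0<\phi''\le\frac14 . \tag{8}$$

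High variances benefit when the sum in (7) is large, and low variances benefit when it is small. The next lemma improves both at once. To a batch $I_l=[i,j]$ attach the *signal interval* $[b_l,b_l+\ell_l]=[y_j,y_{i-1}]\subset[0,1]$, and write $\ell(I_l)=\ell_l$. Set
$$L(\Pi)=\Bigl(\sum_l\ell_l^2\Bigr)^{1/2},\qquad \Delta(\Pi)=\sum_lb_l\ell_l^3 .$$
Neither quantity depends on $\lambda$ or $s$.

**Lemma 4.3 (Concentration inequality).** Let $U=\frac12\log(1+\mu L(\Pi))$. For $\lambda\ne1$ there is $K=K(\lambda,s)>0$ such that
$$\operatorname{sgn}(\mu)\Bigl[\phi(U)-\sum_l\phi(\bar u(I_l))\Bigr]\ge K\Delta(\Pi).$$
For $\lambda=1$ the bracket is zero.

*Proof.* Let $\psi(R)=\phi(\frac12\log R)$. By (8), $\psi'(R)=(R-1)w(R)$, where
$$w(R)=\frac{\gamma c}{2R(1+\sqrt R)(\gamma+c\sqrt R)} .$$
Here $w'<0$, whereas
$$R^2w(R)=\frac{\gamma c}2\cdot\frac{\sqrt R}{1+\sqrt R}\cdot\frac{\sqrt R}{\gamma+c\sqrt R}$$
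is increasing.

Add the signal intervals in increasing order of position. Let $[b,b+\ell]$ be the next one, and let $M^2$ be the sum of the earlier squared lengths. The intervals have disjoint interiors, so $M\le b$. For $0\le x\le\ell$, put
$$\rho=1+\mu b,\qquad R=1+\mu(b+x),\qquad R'=1+\mu\sqrt{M^2+x^2},$$
$$D(x)=\psi(R')-\psi(1+\mu M)-\psi(R/\rho).$$
Then $D(0)=0$ and
$$D'(x)=\mu^2x\bigl[w(R')-\rho^{-2}w(R/\rho)\bigr].$$
Because $R^2w(R)$ increases, $\rho^{-2}w(R/\rho)\le w(R)$ when $\mu>0$, and the reverse inequality holds when $\mu<0$. Also,
$$b+x-\sqrt{M^2+x^2}\ge\frac{2bx}{b+x+\sqrt{b^2+x^2}}\ge bx .$$
Let $m_0>0$ be the minimum of $|w'|$ between $1$ and $\lambda$. For either sign of $\mu$,
$$\operatorname{sgn}(\mu)D'(x)\ge\mu^2x\,|w(R')-w(R)|\ge m_0|\mu|^3bx^2 .$$
Integrate over $[0,\ell]$ and sum over the intervals. The values $D(\ell)$ add up to the bracket in the statement, so we may take $K=m_0|\mu|^3/3$. ∎

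## 5. Spectrum-driven optimal merge plans in arbitrary dimension

Section 5.1 reduces the search to a one-parameter family. Section 5.2 optimizes the parameter. Section 5.3 treats exact optimality of the two extreme members of the family.

### 5.1. One switch suffices

**Definition 5.1 (Single-switch plans).** For $0\le k\le T-1$, the plan $H_k$ merges steps $k+1,\dots,T$ at once and then absorbs $k,k-1,\dots,1$ in turn. Its value is
$$V_{H_k}=a_T\,f(a_{k+1}\cdots a_{T-1})\prod_{t\le k}f(a_t).$$

Thus $H_0$ is vanilla distillation and $H_{T-1}$ is sequential BOOT. Prefix and suffix products give all the values $\mathcal L(H_k)$ in $O(Td)$ arithmetic operations.

**Theorem 5.1 (Single-switch plans dominate).** Given any plan $\Pi$, choose $k$ with $y_{k+1}<L(\Pi)\le y_k$. For every $s>0$ and every $\lambda>0$ with $\varepsilon(\lambda)\le1/6$,
$$e_{H_k}(\lambda)\le\bigl(1+4\varepsilon(\lambda)\bigr)e_\Pi(\lambda)+\beta(\lambda).$$
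Consequently, if $\bar\varepsilon=\max_i\varepsilon(\lambda_i)\le1/6$, then
$$\min_k\sqrt{\mathcal L(H_k)}\le(1+4\bar\varepsilon)\min_\Pi\sqrt{\mathcal L(\Pi)}+\Bigl(\sum_i\beta(\lambda_i)^2\Bigr)^{1/2}.$$
The last term vanishes when no eigenvalue lies in the transitional window.

*Proof.* Write $H=H_k$, $J=[k+1,T-1]$ and $\varepsilon=\varepsilon(\lambda)$, and take $U$ from Lemma 4.3. We have $\bar u(J)=\frac12\log r_k-\bar u_T$, and $U=\frac12\log r_k-\vartheta\bar u_{k+1}$ for some $\vartheta\in[0,1]$. All the $\bar u_t$ have the same sign, so Lemma 4.2 gives
$$U-u(J)\le\varepsilon/2+0.81\varepsilon=1.31\varepsilon. \tag{9}$$

*Case $\lambda\le1$.* For $u\le0$, let $\chi(u)=\log f(e^u)-u\ge0$. Then $|\phi'(u)|=c(1-e^{-\chi(u)})$. Put
$$E=\log(V_H/\tau)=\chi(u(J))+\sum_{t\le k}\chi(u_t).$$
Since $u(I_l)\le\bar u(I_l)\le0$, Lemma 4.3 gives $\sum_l\phi(u(I_l))\ge\phi(U)$. By Lemma 4.1 and (7),
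$$\log(V_H/V_\Pi)\le\phi(u(J))-\phi(U)+\sum_{t\le k}\phi(u_t).$$
By convexity and (9), the first difference is at most $1.31\varepsilon|\phi'(u(J))|\le1.31\varepsilon(1-e^{-E})$.

The remaining sum is at most $\frac18\sum u_t^2\le\varepsilon/4$. It is also at most $\sum_{t\le k}|u_t|\chi(u_t)\le0.6\varepsilon E$. Since $\min(\frac14,0.6E)\le1-e^{-E}$, we obtain
$$e_H-e_\Pi=V_H-V_\Pi\le V_H\log(V_H/V_\Pi)\le2.31\varepsilon V_H(1-e^{-E})=2.31\varepsilon\,e_H .$$
The claim follows because $(1-2.31\varepsilon)^{-1}\le1+4\varepsilon$ for $\varepsilon\le1/6$.

*Case $\lambda>1$.* Now $0\le u(I_l)\le\bar u(I_l)$, so Lemma 4.3 gives $\sum_l\phi(u(I_l))\le\phi(U)$. The same sum is at most $\phi(\log\tau)$, since $\phi$ is superadditive on $[0,\infty)$. Let $U'=\min(U,\log\tau)$. By (8), $0\le\phi'(U')\le\gamma(1-1/\tau)$. Convexity, (7) and (9) give
$$\log(W_\Pi/W_H)\le\phi(U')-\phi(u(J))\le1.31\varepsilon\gamma(1-1/\tau).$$
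By Lemma 4.1, it follows that
$$V_\Pi-W_H\le W_\Pi-W_H\le1.31\varepsilon\gamma(\tau-1)\le1.31\varepsilon\,e_\Pi .$$
Adding $W_H-V_H\le\beta$ proves the first inequality. The second follows from the triangle inequality in $\mathbb R^d$. ∎

The factor $1+4\bar\varepsilon$ is independent of the dimension and of the training time. In particular, it remains informative when $s$ is large and all errors are small.

### 5.2. Phase transition in the optimal strategy

For a switching level $y\in[0,1]$, define
$$v(\lambda,y)=\Bigl(\gamma+c\sqrt{1+\mu y}\Bigr)\Bigl(\frac\lambda{1+\mu y}\Bigr)^{c/2},\qquad \mathcal L_\infty(y)=\sum_i\bigl(v(\lambda_i,y)-\sqrt{\lambda_i}\bigr)^2 .$$
The phase boundaries are given by the two spectral sums
$$\mathsf B=\sum_i(\lambda_i-1)^2\lambda_i^{c}\bigl(\lambda_i^{\gamma/2}-1\bigr),\qquad \mathsf V=\sum_i\bigl(\sqrt{\lambda_i}-1\bigr)^2\Bigl(1-\frac1{\lambda_i}\Bigr).$$

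**Theorem 5.2 (Phase transition for arbitrary covariance).** Fix $s>0$ and a positive definite $\Sigma\ne I$. Then $\mathcal L_\infty$ is positive on $[0,1]$ and has a unique minimizer $y^*$. The following statements hold for arbitrary schedules as $h\to0$, with constants depending only on $s$ and $\Sigma$.

(a) Uniformly in $k$, $\mathcal L(H_k)=\mathcal L_\infty(y_k)+O(h)$. Moreover, $\min_\Pi\mathcal L(\Pi)=\mathcal L_\infty(y^*)+O(h)$.

(b) Exactly one of the following occurs.

- $\mathsf B\le0$. Then $y^*=0$, which is sequential BOOT.
- $\mathsf V\ge0$. Then $y^*=1$, which is vanilla distillation.
- $\mathsf V<0<\mathsf B$. Then $0<y^*<1$, and both baselines stay a positive distance above the optimum.

(c) Suppose $\mathcal L(\Pi)\to\mathcal L_\infty(y^*)$ along a sequence of plans. Then the longest signal interval has length tending to $y^*$, and all other lengths tend to $0$ uniformly. If $y^*>0$, the longest interval converges to $[0,y^*]$.

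*Proof.* With $R=1+\mu y$, we have $v=\lambda^{c/2}e^{\psi(R)}$, and hence
$$\partial_yv=\frac{\gamma c\,\mu^2y\,\lambda^{c/2}}{2R^{1+c/2}(1+\sqrt R)}\ge0 .$$
For $\lambda<1$ this gives $v\ge\lambda^{c/2}>\sqrt\lambda$. For $\lambda>1$ it gives $v\le\gamma+c\sqrt\lambda<\sqrt\lambda$. So $\mathcal L_\infty>0$.

Next, $\mathcal L_\infty'(y)=\gamma c\,y\,\Phi(y)$, where
$$\Phi(y)=\sum_i\mu_i^2\lambda_i^{c/2}\,\frac{v(\lambda_i,y)-\sqrt{\lambda_i}}{R_i^{1+c/2}(1+\sqrt{R_i})}.$$
If $\lambda_i<1$, the numerator is positive and increasing in $y$, and the denominator strictly decreases. If $\lambda_i>1$, the numerator is negative and increasing, and the denominator strictly increases. Thus $\Phi$ is strictly increasing. Direct evaluation gives $\Phi(0)=-\mathsf B/2$ and $\Phi(1)=-\gamma\mathsf V$. This proves that $y^*$ is unique and located as in (b). In the third case it is the root of $\Phi$.

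By (6), (7), Lemma 4.2 and $|\phi'|\le1$, uniformly over plans,
$$\tau=\sqrt\lambda+O(h),\qquad \log W_\Pi=\frac c2\log\lambda+\sum_l\phi(\bar u(I_l))+O(h).$$
For $H_k$, the batches $\{1\},\dots,\{k\}$ contribute $O(h)$, and the remaining batch contributes $\psi(r_k)+O(h)$. Lemma 4.2(c) then gives $V_{H_k}=v(\lambda,y_k)+O(h)$. This is the first claim of (a).

For a general plan and $\lambda\ne1$, Lemmas 4.1 and 4.3 give
$$e_\Pi\ge|W_\Pi-\tau|\ge\bigl|v(\lambda,L(\Pi))-\sqrt\lambda\bigr|+K'\Delta(\Pi)-O(h)$$
for some $K'>0$. Squaring and summing over the coordinates yields, for some $K''>0$,
$$\mathcal L(\Pi)\ge\mathcal L_\infty(L(\Pi))+K''\Delta(\Pi)-O(h). \tag{10}$$
Some $y_k$ lies within $h$ of $y^*$. This completes (a), and with it (b).

In (c), inequality (10) forces $L(\Pi)\to y^*$ and $\Delta(\Pi)\to0$. Of two signal intervals with length at least $x$, one has left endpoint at least $x$. Hence the second largest length is at most $\Delta^{1/4}$. The longest interval $[b,b+\ell]$ therefore satisfies $\ell^2\le L^2\le\ell^2+\Delta^{1/4}$ and $b\ell^3\le\Delta$. This proves (c). ∎

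The boundary of the vanilla phase depends on neither the training time nor the schedule. It can be written as
$$\operatorname{tr}(\Sigma-\Sigma^{-1})=2\operatorname{tr}(\Sigma^{1/2}-\Sigma^{-1/2}).$$
Each summand of $\mathsf V$ is an odd, strictly increasing function of $\log\lambda_i$. In dimension two, the vanilla phase is therefore exactly $\det\Sigma\ge1$.

The hybrid can beat both baselines by an arbitrarily large factor. As $s\to\infty$,
$$\gamma^{-2}\mathcal L_\infty(y)\to\sum_i\lambda_i\Bigl(1-R_i^{-1/2}+\tfrac12\log(\lambda_i/R_i)\Bigr)^2 .$$
Take one eigenvalue $N$ and $\lceil N^{3/2}\rceil$ eigenvalues $1/N$. The limit has order $N\log^2N$ at $y=0$, order $N^{3/2}$ at $y=1$, and order $N$ at $y=1/2$.

### 5.3. Exact optimality on finite grids

Theorem 5.2 identifies the best plan up to $O(h)$. When the spectrum avoids the window, we can also decide whether a baseline is exactly optimal. For the cosine schedule with $T\ge32$, we show in Section 6 that $\lambda_+=\nu_1=1+\sec h$, which tends to $2$.

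**Theorem 5.3 (Exact optimality with mixed variances).**

(a) Take any schedule, and suppose no eigenvalue lies in the transitional window. Let $V_i^{\rm B}$ be the value of sequential BOOT at $\lambda_i$. Sequential BOOT is optimal if
$$\sum_i(\lambda_i-1)^2V_i^{\rm B}\bigl(V_i^{\rm B}-\tau(\lambda_i)\bigr)\ge0. \tag{11}$$
For fixed $s,\Sigma$ and all sufficiently small $h$, it is optimal if $\mathsf B<0$ and not optimal if $\mathsf B>0$.

(b) Take the cosine schedule, fix $s$ and $\Sigma$, and suppose no eigenvalue lies in $(1,2]$. Let
$$\mathsf V'=\sum_i\bigl(\sqrt{\lambda_i}-1\bigr)^2\Bigl(1-\frac2{\lambda_i}\Bigr).$$
For all sufficiently large $T$, vanilla distillation is optimal if $\mathsf V'>0$ and not optimal if $\mathsf V'<0$.

*Proof.* By Lemma 4.1, it suffices to consider flat plans $\Pi$.

(a) Build $\Pi$ from BOOT by running through $t=T-2,\dots,1$. Whenever $t$ and $t+1$ share a batch of $\Pi$, join $\{t\}$ to the current batch $I=[t+1,j]$. By (4), the value increases by
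$$V^{\rm B}\gamma c\,(a_t-1)(A(I)-1)\,\rho,\qquad \rho=\frac{\prod_{I'}f(A(I'))}{\prod_{t\le t'<T}f(a_{t'})},$$
where $I'$ ranges over the batches after $j$. Since $\sqrt{1+x}\le1+x/2$,
$$A(I)-1\le\frac{\mu\,\ell(I)}{2r_j},\qquad a_t-1\le\frac{\mu\,\ell(\{t\})}{2r_t}.$$

If $\lambda\ge\lambda_+$, both left sides are nonnegative, $r_t\ge1$, and $\rho\le A([j+1,T-1])\le r_j$. The increase is then at most $\frac14V^{\rm B}\gamma c\,\mu^2\ell(I)\ell(\{t\})$. If $\lambda\le1$, then $r_t,r_j\le1$, and (4) gives $\rho\ge1$. The increase is then at least that same expression.

Summing, we find $Z\ge0$, independent of $\lambda$, such that $V_\Pi-V^{\rm B}\le\mu^2V^{\rm B}Z$ for $\lambda\ge\lambda_+$, with the reverse inequality for $\lambda\le1$. The sign of $V^{\rm B}-\tau$ is given by Lemma 4.1, so
$$\mathcal L(\Pi)-\mathcal L(H_{T-1})\ge2\sum_i(V_i^{\rm B}-\tau(\lambda_i))(V_\Pi(\lambda_i)-V_i^{\rm B})\ge2Z\sum_i\mu_i^2V_i^{\rm B}(V_i^{\rm B}-\tau(\lambda_i)).$$
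Thus (11) suffices. Its left side tends to $-\mathsf B$ as $h\to0$. The case $\mathsf B>0$ follows from Theorem 5.2.

(b) Consider flat plans whose longest batch $J$ satisfies $\ell(J)\to1$, and put $N=[1,T-1]\setminus J$. At each eigenvalue, the numbers $a_t-1$ with $t<T$ have one sign. Lemma 4.2 gives $\sum_{t\in N}|a_t-1|\to0$ and $A(J)\to\sqrt\lambda$. Join the other batches to $J$ one at a time. By (4),
$$V_{H_0}-V_\Pi=\gamma c\bigl(\sqrt\lambda-1+o(1)\bigr)\sum_{t\in N}(a_t-1).$$
Both $\tau-V_\Pi$ and $\tau-V_{H_0}$ tend to $\gamma(\sqrt\lambda-1)$. Hence
$$\mathcal L(\Pi)-\mathcal L(H_0)=2\gamma^2c\sum_i\bigl((\sqrt{\lambda_i}-1)^2+o(1)\bigr)\sum_{t\in N}\bigl(a_t(\lambda_i)-1\bigr). \tag{12}$$
By (2), $|a_t-1|=O(\kappa_t)$, and $a_t-1\ge\kappa_t(1-\lambda_+/\lambda)$ on both sides of the window. So (12) is at least $2\gamma^2c\,(\mathsf V'-o(1))\sum_{t\in N}\kappa_t$.

If $\mathsf V'>0$, then $\mathsf V>0$. By Theorem 5.2(c), the estimate applies to optimal flat plans, and it forces $N=\emptyset$ for large $T$. If $\mathsf V'<0$, take $\Pi=H_1$. Then $N=\{1\}$ and $(a_1-1)/\kappa_1\to1-2/\lambda$, so (12) is eventually negative. ∎

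Under the hypotheses of (b), if $\mathsf V'<0\le\mathsf V$, splitting off the cleanest step strictly improves vanilla distillation. The gain vanishes as $T\to\infty$.

## 6. The complete phase diagram in the scalar setting

We now take $d=1$ and the cosine schedule with $T\ge32$. By (1), $a_t-1$ has the sign of the concave quadratic
$$\mu x-\tan(h/2)(\lambda+x^2)\quad\text{at }x=\tan\theta_t,\qquad t<T. \tag{13}$$
Thus $\{t<T:a_t>1\}$ is an interval $[p+1,q]$. We put $p=q=T-1$ if it is empty. We have $\nu_1=1+\sec h$ and $\nu_{T-1}=\tan(3h/2)/\tan h\in[3/2,2)$. Concavity of (13) then shows that $\lambda_+=\nu_1$, and that $\nu_t<\lambda_+$ for $t\ge2$.

Let $C[i,j]$ be the value of sequential consistency on $[i,j]$. It satisfies $C[i,j]=a_jf_j(C[i,j-1])$, with value $1$ on the empty interval. Abbreviate $C_m=C[1,m]$ and $G_m=A([m+1,q])$.

**Theorem 6.1 (Four phases).** Let $T\ge32$ and $0<s\le T/5$. There is a number $\lambda_c=\lambda_c(T,s)$ in $[1+\frac\pi{2T},\,1+\frac3T]$ with the following properties.

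1. Sequential BOOT is optimal if and only if $\lambda\le1$.
2. Sequential consistency is optimal if and only if $1<\lambda\le\lambda_c$.
3. For $\lambda_c<\lambda<\lambda_+$, the optimal value is
$$a_T\,f(C[q+1,T-1])\max_{p\le m\le q}\max\bigl\{f(C_mG_m),\ f(C_m)f(G_m)\bigr\}.$$
4. Vanilla distillation is optimal if and only if $\lambda\ge\lambda_+=1+\sec\frac\pi{2T}$.

The plan in part 3 runs sequential consistency on $[1,m]$ and on $[q+1,T-1]$. Step $T$ first absorbs the second of these blocks. It then absorbs the unmerged steps $m+1,\dots,q$ and the first block, either together or one after the other. The hypotheses include the base setting $T=32$, $s=6.4$ of [1].

*Proof.* **Step 1: the outer phases.** For $\lambda\le1$, Lemma 4.1 and (4) show that any plan with a batch of two or more steps has larger value than BOOT. So BOOT is the unique optimum.

For $\lambda>1$, Lemma 4.1 shows that the aim is to maximize $V_\Pi$. By (13), some adjacent steps before $T$ satisfy $(a_t-1)(a_{t+1}-1)>0$. Placing them in one batch strictly improves BOOT.

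For $\lambda\ge\lambda_+$, vanilla distillation attains the bound $a_Tf(\tau)$ of Lemma 4.1. For $1<\lambda<\lambda_+$, we have $a_1<1$. Merging steps $1$ and $2$ first replaces $a_1$ by $f_2(a_1)>a_1$, which strictly improves vanilla distillation. This proves parts 1 and 4. Their "if" directions are the theorems of [1].

If $C_k>1$, induction using $f_j(xx')<xf_j(x')$ for $x>1$ gives $C_j<C_k\,C[k+1,j]$ for all $j>k$. Therefore
$$\text{consistency is not optimal if }\lambda>1\text{ and }C_k>1\text{ for some }k\le T-2. \tag{14}$$
This applies with $k=2$ when $\lambda\ge\lambda_+$. From now on, assume $1<\lambda<\lambda_+<2.002$.

**Step 2: joining two batches.** Let $X(I)$ be the largest value of a forest on $I$, with $X(\emptyset)=1$. It is supermultiplicative over adjacent intervals, and $X(I)\ge A(I)\ge Q$. By Lemma 4.2(a),
$$Q\ge1-1.31/T,\qquad \delta:=1/Q-1\le1.37/T<0.05 .$$
Let $I$ immediately precede $I'$, with both before $j$. Put $x=X(I)$ and $x'=X(I')$. We claim that
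$$f_j(x)f_j(x')\le f_j(X(I\cup I'))$$
under either of the following conditions:

- (F1) $(x-1)(x'-1)\ge0$;
- (F2) $x<1<x'$, and $\gamma_t\ge(1-1/x')\gamma_j$ for all $t\in I'$.

Case (F1) follows from (4). For (F2), merge the best forest on $I$ into the first plan of the best forest on $I'$. If that plan ends at $t$, the resulting forest has value $x'f_t(x)$, and
$$f_j(x'f_t(x))-f_j(x)f_j(x')=c_j(1-x)\bigl(\gamma_tx'-\gamma_j(x'-1)\bigr)\ge0 .$$

**Step 3: the best forests.** By (5), for some $m$,
$$X[i,j]=X[i,m-1]\,a_j\prod_{l=1}^nf_j(x_l),$$
where $I_1<\dots<I_n$ partition $[m,j-1]$ and $x_l=X(I_l)$. Choose such a representation with $n$ minimal, and suppose $n\ge2$.

For each $1\le n'\le n$ we have $\prod_{l\le n'}f_j(x_l)>\prod_{l\le n'}x_l$. Otherwise the first $n'$ forests could be left unabsorbed. Since $\log(f_j(x)/x)\le\gamma_j(1/x-1)$, it follows that
$$\sum_{l\le n'}(1/x_l-1)>0. \tag{15}$$
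Thus $x_1<1$. Minimality and (F1) give $x_2>1$. Then (15) with $n'=2$ gives $1-1/x_2<1/x_1-1\le\delta$.

Put $g_l=e^{-\bar u(I_l)}\le1$ and $Q_l=\prod_{t\in I_l}\cos\omega_t$. Then
$$1/x_l-1\le g_l/Q_l-1\le(1/Q_l-1)-(1-g_l).$$
Using (15) with $n'=n$, we obtain
$$1-\sqrt{r_{j-1}/r_{m-1}}\le\sum_l(1-g_l)<\sum_l(1/Q_l-1)\le\delta .$$
For $m\le t<j$, this yields $r_t-r_j\le2\lambda\delta+\mu h\le7.1/T$. Consequently,
$$\gamma_t/\gamma_j\ge e^{-14.2s/T}\ge e^{-2.84}>0.05>1-1/x_2 .$$
So (F2) joins $I_1$ and $I_2$, contradicting minimality. Hence $n\le1$. Expanding $f_j$ and using supermultiplicativity gives
$$X[i,j]\le a_j\Bigl(c_jX[i,j-1]+\gamma_j\max_{i-1\le t<j}X[i,t]\Bigr). \tag{16}$$

Let $k=k(i)$ be the first index with $C[i,k]>1$, or $\infty$ if there is none. A finite $k$ lies in $[p+1,q]$. We have
$$X[i,j]=\begin{cases}C[i,j],&j\le k,\\ C[i,k]\,A([k+1,j]),&k<j\le q,\\ X[i,q]\,C[q+1,j],&k\le q<j.\end{cases} \tag{17}$$
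Indeed, each right side is the value of a forest. By induction on $j$, it equals the upper bound (16), in which the maximum is $1$, $X[i,j-1]$ and $X[i,q]$, respectively.

**Step 4: the batches of step $T$.** The optimum is $a_T$ times the maximum of $\prod_lf(X(I_l))$ over partitions of $[1,T-1]$. We show that this maximum equals
$$\max\bigl\{f(C_{T-1}),\ f(C[q+1,T-1])\,M\bigr\},\qquad M=\max\Bigl\{f(X[1,q]),\ \max_{p\le m<q}f(C_m)f(G_m)\Bigr\}. \tag{18}$$
Every term is attained by a plan, so only the upper bound needs proof. Call a batch *expanding* if $X(I_l)>1$.

If no batch is expanding, (4) bounds the product by $f(X[1,T-1])$. If $k(1)=\infty$, this is $f(C_{T-1})$. Otherwise, (17) and (4) bound it by $f(X[1,q])f(C[q+1,T-1])$.

Now suppose some batch is expanding. It must meet $[p+1,q]$. The batch $[i,j]$ containing $q$ is then either expanding or begins in $[p+1,q]$. In both cases $k(i)\le q$, so by (17) and (4), cutting this batch after $q$ does not lower the product.

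By (F1), the batches after $q$ may be joined, and they contribute $f(C[q+1,T-1])$. The batches from the first expanding one through $q$ are all expanding, and may be joined into one batch $[m+1,q]$. The earlier batches contribute at most $f(X[1,m])$, by (4). It remains to show that
$$f(X[1,m])\,f(X[m+1,q])\le M .$$
If $X[1,m]\ge1$, this follows from (F1). Otherwise $X[1,m]=C_m<1$ by (17), and the inequality is immediate for $m\ge p$.

Suppose $m<p$. Then (17) gives $X[m+1,q]=\Psi(C[m+1,p])$. Here $\Psi$ applies the maps $x\mapsto a_tf_t(x)$ for $p<t\le k(m+1)$ and then multiplies by the remaining steps up to $q$. It is affine with nonnegative coefficients.

Put $\zeta=C_m\,C[m+1,p]$, so that $\zeta\le X[1,p]=C_p$. The function $x\mapsto f(x)f(\Psi(\zeta/x))$ is a nonnegative combination of $1$, $x$ and $1/x$, so it is convex. Its value at $C_m\in[\zeta,1]$ is therefore at most the larger of its endpoint values. These satisfy
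$$f(\Psi(\zeta))\le f(\Psi(C_p))\le f(X[1,q]),\qquad f(\zeta)f(\Psi(1))\le f(C_p)f(G_p).$$
This proves (18).

**Step 5: the consistency phase.** Let $S$ be the set of $\lambda\in(1,\lambda_+)$ such that $C_t\le1$ for all $t\le T-2$. Outside $S$, statement (14) excludes consistency, and (17)–(18) give the formula in part 3.

Let $\lambda\in S$. Then $Q\sqrt{\lambda/r_{T-2}}\le A([1,T-2])\le C_{T-2}\le1$. Hence
$$\frac\mu\lambda\cos^2(2h)\le1-Q^2\le\frac{2.62}T,$$
which gives $\mu<3/T$. In particular $a_{T-1}<1$, so $X[1,j]=C_j\le1$ for all $j<T$.

We also have $\gamma_t/\gamma\ge e^{-2s\mu}>0.3$ and $1-1/G_m\le1-\lambda^{-1/2}<0.05$. Thus (F1) and (F2) give $M=f(C_q)$. One more use of (F1) shows that (18) equals $f(C_{T-1})$. So consistency is optimal on $S$.

It remains to show that $S$ is an interval. It is relatively closed in $(1,\lambda_+)$. It contains $(1,1+h]$, because there (1) gives $a_t\le\cos h+\frac h2\sin h\le1$.

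At a point of $S$, we show by induction that $\partial_\lambda C_t>0$ for $1\le t\le T-2$. We have
$$0\le1-C_{t-1}\le1-\cos^{t-1}h\le h\theta_t/2<0.04 .$$
Also $2s\gamma_t\le1/e$, $\alpha_t\theta_t\le\sigma_t$, $a_t\le\sqrt\lambda$, and $r_t\le\lambda<1.1$. Using $\partial_\lambda C_{t-1}\ge0$, we get
$$\partial_\lambda\log C_t\ge\frac{\alpha_t\sigma_t\sin h}{a_tr_t^2}-\frac{2s\gamma_t\alpha_t^2(1-C_{t-1})}{f_t(C_{t-1})}\ge(0.7-0.2)\,\alpha_t\sigma_th>0 .$$
So every point of $S$ has a left neighborhood in $S$. Together with closedness, this gives $S=(1,\lambda_c]$ with $h\le\lambda_c-1\le3/T$. ∎

The consistency phase shows why Theorem 5.1 needs an additive term inside the window. Fix $s$ and take $\lambda=1+h^2$. Then $\tau=1$ and $a_t=1-h^2/2+O(h^3)$, so every flat plan has error of order $h$. In contrast, the recursion $1-C_t\le h^2/2+c_t(1-C_{t-1})$ shows that sequential consistency has error $O(h^2)$.

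## 7. Conclusion

We extended the variance-driven phase transition of [1] to every nondegenerate Gaussian covariance. Up to discretization error, the best plan merges the noisiest steps at once and absorbs the rest one at a time. Two spectral sums decide whether the switch occurs at an endpoint or in the interior. In the scalar cosine setting we found the exact optimum at every variance, including a phase in which sequential consistency is optimal.

Some cases remain open. In the mixed hybrid phase, our plan is optimal up to $O(h)$, and we do not identify the exact optimizer on a finite grid. Our exact solution inside the scalar window requires the cosine schedule, $T\ge32$ and $s\le T/5$. As in [1], every merge receives the same training time, and optimal plans for Gaussian mixtures are not determined.
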